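\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\attr}{\mathrm{attr}}
\newcommand{\ces}{\mathrm{ces}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\Lim}{Lim}

\title{The One Shapley Value That Is True to the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley's theorem tells us how to share the worth of a set function. It does not tell us how to build a set function from a model and a data distribution. Sundararajan and Najmi showed that this choice changes the explanation drastically. They also observed that the choice in the definition of SHAP, conditional expectation, is not covered by any uniqueness theorem.

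We prove such a theorem. Our axioms concern only the model, the distribution and the attributions. None of them mentions a set function, the removal of features, or conditioning. Seven of the axioms are satisfied by both conditional and interventional SHAP. If we add that the model's values off the support of the data are irrelevant, then conditional SHAP is the only attribution method left. If we add instead that unreferenced features get nothing, then interventional SHAP is the only method left.

The main step shows that every linear method that stays on the support of the data, and is unaffected by how the features are coded, must be built from conditional expectations. We also characterize the asymmetric Shapley values, and show that uniqueness is stable when the one quantitative axiom is relaxed.
\end{abstract}

\section{Motivation and Related Work}

An attribution method receives a model $f$, an input $x$ and a data distribution $D$, and divides the gap between $f(x)$ and the average prediction among the features. The best known methods do so in two steps. They first define a number $v(S)$, meant to be the prediction when only the features in $S$ are available. They then apply the Shapley value~\cite{Shapley} to $v$. Shapley's axioms justify the second step. The first step has been disputed for years, and we review the dispute in rough order of appearance.

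\begin{enumerate}
\item Lundberg and Lee~\cite{LL} define SHAP by taking $v(S)$ to be a conditional expectation. Their uniqueness argument starts after this choice has been made.

\item Sundararajan and Najmi~\cite{SN}, who call this method Conditional Expectations Shapley (CES), point out the gap and argue that axioms should be placed on the model itself. Building on~\cite{FM}, they give axiomatizations of this kind for Baseline Shapley (BShap) and Integrated Gradients; see~\cite{LR} for later work on the second. Neither method uses a distribution. They give no uniqueness theorem for CES, or for Random Baseline Shapley (RBShap), which is also known as marginal or interventional SHAP.

\item Janzing et al.~\cite{Janzing} favor RBShap, because CES credits features that the model never reads. Frye et al.~\cite{Frye} favor CES, because RBShap evaluates the model on impossible inputs. Chen et al.~\cite{Chen} describe the options as being \textbf{true to the model} or \textbf{true to the data}.

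\item Covert et al.~\cite{Covert} give the closest earlier justification of CES. They consider methods that work by removing features, and show that conditioning is the only form of removal consistent with the rules of probability. Removal is assumed, and $v(S)$ is read from the outset as a probabilistic prediction given the features in $S$.

\item Miroshnikov et al.~\cite{Miro} treat the two methods as operators. They prove that CES is stable in $L^2(D)$ and that RBShap need not be. These are properties of the two methods and do not characterize them.

\item Yeh et al.~\cite{Yeh} place axioms on the set function and arrive at a new one, the product of the model and the density. Gevaert and Saeys~\cite{GS} assume a removal-based method and give sufficient conditions for it to satisfy axioms on the model.
\end{enumerate}

Every justification of CES that we know of assumes that the attributions come from a set function. We start from an arbitrary map from triples $(x,D,f)$ to attributions. Section~\ref{sec:axioms} lists seven \textbf{common axioms}, which hold for both CES and RBShap. They are Efficiency, Linearity, Symmetry, a weak form of Dummy, continuity in $D$, a bound by the range of the model, and invariance under recoding of feature values. Our main result (Corollary~\ref{cor:ces}) is this:

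\begin{quote}
CES is the only method that satisfies the common axioms and depends on the model only through its values on the support of the data.
\end{quote}

The same proof shows that RBShap is the only method that satisfies the common axioms and Dummy. Each half of the slogan of~\cite{Chen} thus corresponds to one axiom and determines one method.

The proof has three parts. Appending independent noise to the features reveals that the method is removing features (Section~\ref{sec:removal}). A distribution that is a recoding of two others lets us transfer attributions between them, and this is where conditioning enters (Section~\ref{sec:conditioning}). Finally, an induction over sets of features, using the law of large numbers, identifies how the removed features are filled in (Section~\ref{sec:unique}). Our use of invariance under random recodings is inspired by Chentsov's characterization of the Fisher metric~\cite{Chentsov}.

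\section{Preliminaries}

The feature set $N=\{1,\dots,n\}$, with $n\ge2$, is fixed throughout. A \textbf{domain} is a product $\Omega=\Omega_1\times\dots\times\Omega_n$ of finite non-empty sets. (Section~\ref{sec:continuous} treats continuous features.) A model is any function $f:\Omega\to\mathbb{R}$, and $\osc(f)=\max_\Omega f-\min_\Omega f$. Feature $i$ is \textbf{dummy} in $f$ if $f(z)$ does not depend on $z_i$.

A \textbf{context} is a pair $(x,D)$, where $D$ is a distribution on a domain and the explicand $x$ has $D(x)>0$. An \textbf{attribution method} assigns real numbers $\attr_i(x,D,f)$, $i\in N$, to every context and every model on its domain.

We call $D$ \textbf{regular} if $D(z)$ is a positive rational for every $z\in\Omega$. For a signed measure $\mu$ we write $\mu(f)=\sum_z\mu(z)f(z)$ and $\|\mu\|=\sum_z|\mu(z)|$, and $\mu^-$ is its negative part.

\subsection{Shapley value and random order values}
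\label{sec:shapley}

Fix a distribution over orderings of $N$, and let $p^i_S$ be the probability that $S$ is the set of predecessors of $i$. The corresponding \textbf{random order value} of a set function $v:2^N\to\mathbb{R}$ is
\begin{equation}
\label{eq:value}
\psi_i(v)=\sum_{S\subseteq N\setminus i}p^i_S\,\bigl(v(S\cup i)-v(S)\bigr).
\end{equation}
The uniform distribution gives the Shapley value.

We use two classical facts. Let $\psi$ have the form~\eqref{eq:value} with arbitrary real weights, and suppose that $\sum_i\psi_i(v)=v(N)-v(\emptyset)$ for all $v$.
\begin{itemize}
\item If $\psi_i(v)=\psi_j(v)$ whenever $v$ is symmetric in $i$ and $j$, then $\psi$ is the Shapley value~\cite{Shapley}.
\item If $(p^i_S)_S$ is a probability vector for each $i$, then $\psi$ is a random order value~\cite{Weber}.
\end{itemize}

\subsection{CES and RBShap}

Let $Z\sim D$. For a context $(x,D)$ and a set $S\subseteq N$, define
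\begin{align*}
R^{\mathrm c}_S(x,D)&=\text{the law of $Z$ given $Z_S=x_S$},\\
R^{\mathrm b}_S(x,D)&=\text{the law of $(x_S;Z_{N\setminus S})$}.
\end{align*}
CES, written $\ces_i(x,D,f)$, is the Shapley value of $v^{\mathrm c}(S)=R^{\mathrm c}_S(f)$. RBShap is the Shapley value of $v^{\mathrm b}(S)=R^{\mathrm b}_S(f)$. The random order values of $v^{\mathrm c}$ are the \textbf{asymmetric Shapley values} of~\cite{ASV}.

\subsection{Recodings}

A map $a$ between domains is \textbf{featurewise} if $a(z)=(a_1(z_1),\dots,a_n(z_n))$. Let $h:\tilde\Omega\to\Omega$ be featurewise. A \textbf{codebook} for $h$ is a featurewise map $e:\Omega\to\tilde\Omega$ with $h\circ e=\mathrm{id}$. We say that $\tilde D$ is a \textbf{recoding} of $D$ with \textbf{decoder} $h$ if $\tilde D$ is the law of $e(X)$, where $X\sim D$ and $e$ is a random codebook for $h$, independent of $X$.

For example, suppose that each patient's record is entered by a clerk chosen at random. One clerk uses Celsius and kilograms, the other uses Fahrenheit and pounds, and both write the unit next to the number. Every measurement can be recovered from its own entry, and no entry is computed from another measurement.

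We use one kind of recoding often. For distributions $D$ and $D'$, let $D\otimes D'$ be the law of an independent pair $(X,X')$, regarded as a single record whose $j$th feature is $(X_j,X'_j)$. There are still $n$ features. Taking $e(z)=(z,X')$ shows that $D\otimes D'$ is a recoding of $D$, and in the same way it is a recoding of $D'$. For both $R=R^{\mathrm c}$ and $R=R^{\mathrm b}$,
\begin{equation}
\label{eq:product}
R_S\bigl((x,x'),D\otimes D'\bigr)=R_S(x,D)\otimes R_S(x',D').
\end{equation}

\subsection{Axioms}
\label{sec:axioms}

The following are the \textbf{common axioms}.

\begin{itemize}
\item \textbf{Efficiency.} $\sum_i\attr_i(x,D,f)=f(x)-D(f)$.

\item \textbf{Linearity.} In each context, $\attr_i(x,D,f)$ is linear in $f$.

\item \textbf{Symmetry.} If $\Omega_i=\Omega_j$, and swapping features $i$ and $j$ leaves $x$, $D$ and $f$ unchanged, then $i$ and $j$ get equal attributions.

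\item \textbf{Independent Dummy.} If $i$ is dummy in $f$, and is also independent of the vector of the other features under $D$, then $\attr_i(x,D,f)=0$. Such a feature is neither used by the model nor a proxy for anything that is.

\item \textbf{Range.} $|\attr_i(x,D,f)|\le\osc(f)$. No feature is credited with more than the entire spread of the model. For a model that outputs a probability, attributions lie in $[-1,1]$.

\item \textbf{Recoding Invariance (RI).} If $\tilde D$ is a recoding of $D$ with decoder $h$, and $\tilde D(\tilde x)>0$, then $\attr_i(\tilde x,\tilde D,f\circ h)=\attr_i(h(\tilde x),D,f)$. A model that converts everything to standard units should be explained in the same way whichever clerks entered the data. The motivation is that of Affine Scale Invariance in~\cite{SN}, but here the change of units may be non-affine and random.

\item \textbf{Continuity.} For fixed $\Omega$, $x$ and $f$, the attributions are continuous in $D$ on the set where $D(x)>0$.
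\end{itemize}

The two sides of the dispute are expressed by one further axiom each.

\begin{itemize}
\item \textbf{On-Support} (true to the data). Models that agree on the support of $D$ get the same attributions.

\item \textbf{Dummy} (true to the model). A feature that is dummy in $f$ gets zero attribution, whatever $D$ is.
\end{itemize}

For $\epsilon\ge0$, we also consider \textbf{$\epsilon$-Range}, the bound $|\attr_i(x,D,f)|\le(1+\epsilon)\osc(f)$.

\begin{lemma}
\label{lem:exist}
Every random order value of $v^{\mathrm c}$ satisfies On-Support, and every random order value of $v^{\mathrm b}$ satisfies Dummy. All of them satisfy the common axioms other than Symmetry. CES and RBShap also satisfy Symmetry. (Proof in Appendix~\ref{app:proofs}.)
\end{lemma}

\begin{remark}
The lemma is consistent with the failures of Linearity and Symmetry that~\cite{SN} reports for CES. In the first of their examples the summands have different feature sets. In the second, the distribution is not symmetric.
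\end{remark}

\section{An Analysis of Recoding Invariance}

The axioms do not refer to removing features or to conditioning on them. In this section we derive both notions.

\subsection{Where Feature Removal Comes From}
\label{sec:removal}

Consider a method that satisfies Linearity and $\epsilon$-Range. In each context, $\attr_i$ is a signed average of model values at various inputs. We would like to know which features of those inputs were copied from the explicand, so we attach to each feature a random tag that is unlikely to be matched by chance. A similar use of rare values appears in~\cite{SN}, where BShap is obtained as a limit of CES.

Let $U_M$ be uniform on $\{1,\dots,M\}^n$, let $\one=(1,\dots,1)$, and let $A(u)=\{j:u_j=1\}$. Given a context $(x,D)$ and a model $G(z,u)$, abbreviate
\[
\langle G\rangle^M_i=\attr_i\bigl((x,\one),\,D\otimes U_M,\,G\bigr).
\]
Let $\Lim_M$ denote the limit along a fixed free ultrafilter. It is defined on all bounded sequences, is linear and monotone, and extends the ordinary limit. Put $\sigma_{i,S}=1$ if $i\in S$, and $\sigma_{i,S}=-1$ otherwise. For all $i\in N$ and $S\subseteq N$, define a signed measure $\mu_{i,S}=\mu_{i,S}(x,D)$ on $\Omega$ by
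\begin{equation}
\label{eq:mu}
\mu_{i,S}(f)=\sigma_{i,S}\,\Lim_M\,\bigl\langle f(z)\,\ind{A(u)=S}\bigr\rangle^M_i .
\end{equation}

\begin{theorem}[Reducing Model Explanation to Feature Removal]
\label{thm:removal}
Suppose that a method satisfies Efficiency, Linearity, Independent Dummy, RI and $\epsilon$-Range. Then the following hold in every context.
\begin{enumerate}
\item[(a)] $\attr_i(x,D,f)=\sum_{S\subseteq N\setminus i}\bigl(\mu_{i,S\cup i}(f)-\mu_{i,S}(f)\bigr)$.

\item[(b)] If $\tilde D$ is a recoding of $D$ with decoder $h$, then $\mu_{i,S}(h(\tilde x),D)$ is the image of $\mu_{i,S}(\tilde x,\tilde D)$ under $h$.

\item[(c)] For $i\notin S$, the measures $\mu_{i,S}$ and $\mu_{i,S\cup i}$ have the same total mass $p^i_S$, which does not depend on the context. We have $\sum_{S\subseteq N\setminus i}p^i_S=1$, and the map $\psi$ defined by~\eqref{eq:value} satisfies $\sum_i\psi_i(v)=v(N)-v(\emptyset)$. Under Symmetry, $\psi$ is the Shapley value.

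\item[(d)] $\sum_{S\subseteq N}\|\mu^-_{i,S}\|\le\epsilon$ for each $i$.

\item[(e)] For $S\ne N$, we have $\sum_{i\notin S}\mu_{i,S}=\sum_{i\in S}\mu_{i,S}+\ind{S=\emptyset}\,D$.

\item[(f)] $\mu_{i,S}$ is supported on $\{z:z_S=x_S\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By RI, $\attr_i(x,D,f)=\langle f(z)\rangle^M_i$ for every $M$. Expand $f(z)=\sum_Sf(z)\ind{A(u)=S}$ and take limits.

(b) The distribution $\tilde D\otimes U_M$ is a recoding of $D\otimes U_M$ with decoder $(\tilde z,u)\mapsto(h(\tilde z),u)$. Apply RI in~\eqref{eq:mu}.

(c) Since $D\otimes U_M$ is a recoding of $U_M$,
\[
\mu_{i,S}(1)=\sigma_{i,S}\Lim_M\attr_i\bigl(\one,U_M,\ind{A(u)=S}\bigr),
\]
and the right side does not involve the context. For $i\notin S$, Independent Dummy applied to the model $\ind{A(u)\setminus i=S}$ gives $\mu_{i,S\cup i}(1)=\mu_{i,S}(1)$. Hence
\[
\psi_i(v)=\Lim_M\attr_i(\one,U_M,v\circ A).
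\]
We have $A(\one)=N$, and under $U_M$ the probability that $A(u)=\emptyset$ tends to one. So Efficiency gives $\sum_i\psi_i(v)=v(N)-v(\emptyset)$. For $v(S)=\ind{i\in S}$ this reads $\sum_Sp^i_S=1$. If $v$ is symmetric in $i$ and $j$, then so are $\one$, $U_M$ and $v\circ A$. Symmetry then gives $\psi_i(v)=\psi_j(v)$, so $\psi$ is the Shapley value.

(d) Let $F(z,S)\in\{-1,1\}$ be the sign of $\sigma_{i,S}\mu_{i,S}(z)$, with ties broken arbitrarily. Applying $\epsilon$-Range to the model $F(z,A(u))$ and taking limits gives $\sum_S\|\mu_{i,S}\|\le2+2\epsilon$. By (c), $\sum_S\mu_{i,S}(1)=2$. Now use $\|\mu\|=\mu(1)+2\|\mu^-\|$.

(e) For $S\ne N$, the model $f(z)\ind{A(u)=S}$ vanishes at $(x,\one)$, and its mean tends to $\ind{S=\emptyset}D(f)$. So Efficiency gives $\sum_i\sigma_{i,S}\mu_{i,S}(f)=-\ind{S=\emptyset}D(f)$.

(f) Let $y\in\Omega$ have $y_j\ne x_j$ for some $j\in S$. For $t=1,\dots,M$ put
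\[
G_t(z,u)=\ind{z=y}\;\ind{u_j=t}\;\ind{A(u)\setminus j=S\setminus j}.
\]
Exchanging the two values $(y_j,1)$ and $(y_j,t)$ of feature $j$ is a featurewise bijection. It preserves $D\otimes U_M$, fixes $(x,\one)$, and turns $G_1$ into $G_t$. By RI, $\langle G_t\rangle_i^M$ is the same for all $t$. Since $\sum_tG_t$ takes values in $\{0,1\}$, we get $|\langle G_1\rangle^M_i|\le(1+\epsilon)/M$. But $G_1=\ind{z=y}\ind{A(u)=S}$, so $\mu_{i,S}(y)=0$.
\end{proof}

\begin{remark}
When $\epsilon=0$, all the measures are non-negative, and $\psi$ is a random order value by Weber's theorem. The method is then an average of marginal contributions, in which the features outside $S$ are filled in from a distribution proportional to $\mu_{i,S}$. This distribution is still unknown and may depend on $i$, so we do not yet have a set function.
\end{remark}

\subsection{Where Conditioning Comes From}
\label{sec:conditioning}

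We identify a linear map $J:\mathbb{R}^{\Omega'}\to\mathbb{R}^\Omega$ with its matrix, so that $(Jg)(x)=\sum_yJ(x,y)g(y)$. A featurewise map $a:\Omega\to\Omega'$ has the matrix $[a](x,y)=\ind{a(x)=y}$. The next lemma is known in quantum foundations, where it says that no-signalling models are signed mixtures of local ones~\cite{AB}.

\begin{lemma}
\label{lem:span}
Let $J$ be a rational matrix. Suppose that every feature that is dummy in $g$ is dummy in $Jg$, for all $g$. Then $J$ is a rational linear combination of the matrices $[a]$ of featurewise maps. (Proof in Appendix~\ref{app:proofs}.)
\end{lemma}

Let $D$ be regular. Let $P_j$ be the orthogonal projection in $L^2(D)$ onto the models in which $j$ is dummy. It is the conditional expectation given all features except $j$, and its matrix is rational. Fix a feature $i$, and let $T$ send a model $f$ to the function $x\mapsto\attr_i(x,D,f)$. For a second regular distribution $D'$, on a domain $\Omega'$, define $P'_j$ and $T'$ in the same way.

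\begin{theorem}[Transfer]
\label{thm:transfer}
Suppose that a method satisfies Linearity, RI and On-Support. Let $D$ and $D'$ be regular, and let $J:\mathbb{R}^{\Omega'}\to\mathbb{R}^{\Omega}$ be a rational matrix with $P_jJ=JP'_j$ for all $j$. Then $TJ=JT'$.
\end{theorem}

\begin{proof}
We replace $J$ by a stochastic matrix $K$. We then build one distribution that is a recoding of both $D$ and $D'$, and on whose support $K$ acts as an exact average.

\medskip\noindent\textbf{Step 1: a stochastic matrix.}
The adjoint of $J$ is the rational matrix $J^*(y,x)=D(x)J(x,y)/D'(y)$. The projections are self-adjoint, so $P'_jJ^*=J^*P_j$. Hence Lemma~\ref{lem:span} applies to both $J$ and $J^*$. In particular, $J1$ and $J^*1$ are constant. They equal the same constant $c$, because $D(J1)=D'(J^*1)$.

Let $\Lambda(x,y)=D'(y)$, so that $\Lambda^*(y,x)=D(x)$. The uniform average of all the matrices $[a]$ has every entry equal to $1/|\Omega'|$. If we subtract a small positive rational multiple of this average from $\Lambda$, what remains is a non-negative rational combination of the matrices of constant maps. So $\Lambda$ is a combination of all the $[a]$ with strictly positive rational coefficients. The same holds for $\Lambda^*$, with the featurewise maps from $\Omega'$ to $\Omega$.

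Therefore, for every small enough rational $t\ge0$, both
\[
K=\frac{\Lambda+tJ}{1+tc}\qquad\text{and}\qquad K^*=\frac{\Lambda^*+tJ^*}{1+tc}
\]
are convex combinations of the matrices of all featurewise maps, with strictly positive rational coefficients. It suffices to prove $TK=KT'$, since using this for $t=0$ and for one $t>0$ gives $TJ=JT'$.

Write $K=\frac1m\sum_{l=1}^m[a^l]$, with repetitions allowed. Number the maps so that the first $q=|\Omega'|$ of them are the $q$ constant maps. Let $b:\Omega'\to\Omega$ be a random featurewise map whose matrix has expectation $K^*$.

\medskip\noindent\textbf{Step 2: a common recoding.}
Let $X\sim D$, and let $\pi$ be an independent uniform permutation of $\{1,\dots,m\}$. Put $Y^l=a^{\pi(l)}(X)$. Let $\tilde D$ be the law of the record
\[
W=(X,Y^1,\dots,Y^m),
\]
whose $j$th feature is $(X_j,Y^1_j,\dots,Y^m_j)$. For each fixed $\pi$, the record is a featurewise function of $X$. So $\tilde D$ is a recoding of $D$, with the decoder that reads $X$.

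We claim that for each $l$ it is also a recoding of $D'$, with the decoder that reads $Y^l$. By symmetry, take $l=1$. The pair $(X,Y^1)$ has law
\[
D(x)K(x,y)=D'(y)K^*(y,x),
\]
which is the law of $(b(Y),Y)$ for $Y\sim D'$ independent of $b$. Given $(X,Y^1)=(x,y)$, the list $(Y^2,\dots,Y^m)$ is a uniformly random arrangement of the multiset $\{a^1(x),\dots,a^m(x)\}$ with one copy of $y$ deleted. We take the deleted copy to be the one produced by a constant map among $a^1,\dots,a^q$. Identify each $\Omega'_j$ with a cyclic group. The remaining multiset then consists of
\[
y+s\quad(s\in\Omega',\ s\ne0)\qquad\text{and}\qquad a^l(x)\quad(q<l\le m).
\]
So we can also generate $W$ as follows. Draw $Y\sim D'$, and set $Y^1=Y$ and $X=b(Y)$. Fill the other $m-1$ slots with the points $Y+s$ ($s\neq0$) and $a^l(b(Y))$ ($l>q$), in an independent uniformly random order. For each fixed $b$ and each fixed order, this is a featurewise function of $Y$, and reading $Y^1$ inverts it. This proves the claim.

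\medskip\noindent\textbf{Step 3: applying the axioms.}
At every point $w=(x,y^1,\dots,y^m)$ of the support of $\tilde D$, and for every $g\in\mathbb{R}^{\Omega'}$,
\begin{equation}
\label{eq:exact}
(Kg)(x)=\frac1m\sum_{l=1}^mg(y^l).
\end{equation}
Regard the two sides as models on the domain of $\tilde D$. By On-Support they have the same attributions at $w$. By RI, the attribution of $i$ for the left side is $(TKg)(x)$. By Linearity and RI, its attribution for the right side is $\frac1m\sum_l(T'g)(y^l)$. This equals $(KT'g)(x)$, by~\eqref{eq:exact} applied to $T'g$. Every $x\in\Omega$ occurs in some such $w$, so $TK=KT'$.
\end{proof}

The following consequence uses neither Efficiency nor any form of Dummy, Symmetry or Range.

\begin{corollary}
\label{cor:poly}
Suppose that a method satisfies Linearity, RI and On-Support. Then for each regular $D$, the operator $T$ is a linear combination of products of the conditional expectations $P_1,\dots,P_n$ (including the empty product).
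\end{corollary}

\begin{proof}
The matrices that commute with all the $P_j$ are the solutions of a rational linear system, so they are spanned by rational ones. By Theorem~\ref{thm:transfer} with $D'=D$, the operator $T$ commutes with all of them. The double commutant theorem says that, in finite dimension, any such operator lies in the unital algebra generated by the self-adjoint operators $P_j$.
\end{proof}

\begin{remark}
A regular distribution has full support, so On-Support says nothing about it directly. The axiom acts through the recoding $\tilde D$, whose support is sparse.
\end{remark}

\section{CES and its Uniqueness}
\label{sec:unique}

\subsection{Restoring One Feature}

The two competing axioms enter the proof only through the next lemma. Each of them determines $\mu_{i,S\cup i}$ from $\mu_{i,S}$. On-Support does so by conditioning the distribution, and Dummy by substituting into the model.

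\begin{lemma}
\label{lem:step}
Assume the hypotheses of Theorem~\ref{thm:removal}, and let $i\notin S$.
\begin{enumerate}
\item[(i)] Suppose that On-Support holds and that $D$ is regular. Let $D'$ be $D$ conditioned on $z_i=x_i$, regarded as a distribution on the domain $\Omega'=\{z\in\Omega:z_i=x_i\}$. Then
\[
\mu_{i,S\cup i}(x,D)(f)=\mu_{i,S}(x,D')(f|_{\Omega'}).
\]
\item[(ii)] Suppose that Dummy holds, and let $f'(z)=f(x_i;z_{N\setminus i})$. Then
\[
\mu_{i,S\cup i}(x,D)(f)=\mu_{i,S}(x,D)(f').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $T$ and $P_j$ be the operators of the regular distribution $D\otimes U_M$, and let $T'$ and $P'_j$ be those of the regular distribution $D'\otimes U_M$. The operator $Q=P'_i$ averages over $u_i$, and it commutes with every $P'_j$. By Theorem~\ref{thm:transfer}, $QT'=T'Q$. Feature $i$ is independent of the others under $D'\otimes U_M$, and it is dummy in $Qg$ for every $g$. So Independent Dummy gives $T'Q=0$, and hence $QT'=0$.

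Let $Jg$ be the function that equals $g-Qg$ on the slice $z_i=x_i$ and vanishes elsewhere. We check the hypothesis of Theorem~\ref{thm:transfer}. The matrix $J$ is rational. For $j\ne i$, the operator $P_j$ acts separately on each slice of constant $z_i$, and on the slice $z_i=x_i$ it acts as $P'_j$, which commutes with $Q$. So $P_jJ=JP'_j$. For $j=i$ both sides vanish: $JQ=0$, and $P_iJg=0$ because $Jg$ averages to zero over $u_i$.

Therefore $TJ=JT'$. Since $QT'=0$, this gives
\[
(TJg)(x,\one)=(T'g)(x,\one).
\]
Take $g(z,u)=f(z)\ind{A(u)=S\cup i}$ for $z\in\Omega'$. This function vanishes unless $u_i=1$, so $|Qg|\le\max|f|/M$. By $\epsilon$-Range, the term $Qg$ contributes nothing to the left side in the limit. We obtain
\[
\mu_{i,S\cup i}(x,D)\bigl(\ind{z_i=x_i}f\bigr)=\mu_{i,S\cup i}(x,D')(f|_{\Omega'}).
\]
By Theorem~\ref{thm:removal}(f), the indicator on the left can be dropped. Since $z_i$ takes only one value on $\Omega'$, feature $i$ is dummy there in the model $f(z)\ind{A(u)\setminus i=S}$. So by Independent Dummy the right side equals $\mu_{i,S}(x,D')(f|_{\Omega'})$.

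(ii) By Theorem~\ref{thm:removal}(f), $\mu_{i,S\cup i}(f)=\mu_{i,S\cup i}(f')$. Dummy applied to the model $f'(z)\ind{A(u)\setminus i=S}$ gives $\mu_{i,S\cup i}(f')=\mu_{i,S}(f')$.
\end{proof}

\subsection{Axiomatizing CES (and RBShap)}

We prove one quantitative theorem and read off the characterizations as corollaries.

\begin{theorem}[Identifying the Set Function]
\label{thm:main}
Suppose that a method satisfies Efficiency, Linearity, Independent Dummy, RI and $\epsilon$-Range, and let $\psi$ be as in Theorem~\ref{thm:removal}(c). Suppose also that one of the following holds:
\begin{enumerate}
\item[(i)] the method satisfies On-Support and Continuity, and $v=v^{\mathrm c}$;
\item[(ii)] the method satisfies Dummy, and $v=v^{\mathrm b}$.
\end{enumerate}
Then for every context and every model,
\begin{equation}
\label{eq:main}
\sum_{i\in N}\bigl|\attr_i(x,D,f)-\psi_i(v)\bigr|\le4n^2\epsilon\;\osc(f).
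\end{equation}
\end{theorem}

\begin{proof}
In case (i), let $R=R^{\mathrm c}$, and call a context admissible if its distribution is regular. In case (ii), let $R=R^{\mathrm b}$, and call every context admissible. In both cases a product (under $\otimes$) of admissible contexts is admissible. For $i\in N$ and $S\subseteq N$ define
\[
\nu_{i,S}=\mu_{i,S}-p^i_{S\setminus i}R_S,\qquad
\delta_{i,S}=\sup\nu_{i,S}(f),\qquad
\eta_{i,S}=\sup\|\mu^-_{i,S}\|.
\]
Both suprema range over admissible contexts, and the first also ranges over models with values in $[0,1]$. They are finite by Theorem~\ref{thm:removal}(c) and (d). The measure $\nu_{i,S}$ has total mass zero, so $|\nu_{i,S}(f)|\le\delta_{i,S}\osc(f)$ for every model in every admissible context. We establish three inequalities.

\medskip\noindent\textbf{First inequality.} For each $i$,
\begin{equation}
\label{eq:one}
\sum_{S\subseteq N}\eta_{i,S}\le\epsilon.
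\end{equation}
Choose any admissible context for each $S$, and form the product of these contexts. By Theorem~\ref{thm:removal}(b), the measure $\mu_{i,S}$ of a factor is an image of the measure $\mu_{i,S}$ of the product. Taking an image cannot increase the mass of the negative part. So~\eqref{eq:one} follows from Theorem~\ref{thm:removal}(d) for the product.

\medskip\noindent\textbf{Second inequality.} For $i\notin S$,
\begin{equation}
\label{eq:two}
\delta_{i,S\cup i}\le\delta_{i,S}.
\end{equation}
In the notation of Lemma~\ref{lem:step}, the definitions of $R^{\mathrm c}$ and $R^{\mathrm b}$ give
\[
R^{\mathrm c}_{S\cup i}(x,D)(f)=R^{\mathrm c}_S(x,D')(f|_{\Omega'}),\qquad
R^{\mathrm b}_{S\cup i}(x,D)(f)=R^{\mathrm b}_S(x,D)(f').
\]
So the identity of the lemma holds with $\nu$ in place of $\mu$. Its right side again involves an admissible context, and a model with values in $[0,1]$ if $f$ has values in $[0,1]$.

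\medskip\noindent\textbf{Third inequality.} For $S\ne N$,
\begin{equation}
\label{eq:three}
\sum_{i\notin S}\delta_{i,S}\le\sum_{i\in S}\delta_{i,S}+2\sum_{i\notin S}\eta_{i,S}.
\end{equation}
Efficiency controls only the sum of the measures $\mu_{i,S}$ over $i\notin S$. The point of~\eqref{eq:three} is that their errors cannot cancel in this sum.

For each $i\notin S$, choose an admissible context $(x^i,D^i)$ and a model $f_i$ with values in $[0,1]$. Let $(\tilde x,\tilde D)$ be the product of $m$ copies of each of these contexts. In the rest of this step, measures with no context displayed refer to $(\tilde x,\tilde D)$. Let $F_i$ be the model that averages $f_i$ over its $m$ copies, and put
\[
r_i=R_S(F_i),\qquad H=\max_{i\notin S}|F_i-r_i|.
\]
Then $0\le H\le1$. By~\eqref{eq:product}, the copies are independent under $R_S$, so each $F_i$ has variance at most $1/m$ under $R_S$. Hence $R_S(H)\le n/\sqrt m$.

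The product is a recoding of each of its factors. So Theorem~\ref{thm:removal}(b) and~\eqref{eq:product} give the first equality in
\[
\nu_{i,S}(x^i,D^i)(f_i)=\nu_{i,S}(F_i)=\mu_{i,S}(F_i-r_i)\le|\mu_{i,S}|(H)\le\mu_{i,S}(H)+2\eta_{i,S}.
\]
By Theorem~\ref{thm:removal}(e), and because $\tilde D=R_\emptyset$,
\begin{align*}
\sum_{i\notin S}\mu_{i,S}(H)&=\sum_{i\in S}\mu_{i,S}(H)+\ind{S=\emptyset}R_S(H)\\
&\le\sum_{i\in S}\delta_{i,S}+\Bigl(1+\sum_{i\in S}|p^i_{S\setminus i}|\Bigr)\frac n{\sqrt m}.
\end{align*}
Combine the last two displays and let $m\to\infty$. Taking the supremum over the choices of $(x^i,D^i,f_i)$ gives~\eqref{eq:three}.

\medskip\noindent\textbf{Conclusion.}
For $0\le k<n$ let $L_k=\sum_{|S|=k}\sum_{i\notin S}\delta_{i,S}$, and let $L_{-1}=0$. Summing~\eqref{eq:three} over the sets of size $k$ and using~\eqref{eq:two},
\[
L_k\le L_{k-1}+2\sum_{|S|=k}\sum_{i\notin S}\eta_{i,S}.
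\]
By~\eqref{eq:one}, $L_k\le2n\epsilon$ for all $k$. By Theorem~\ref{thm:removal}(a),
\[
\attr_i(x,D,f)-\psi_i(v)=\sum_{S\subseteq N\setminus i}\bigl(\nu_{i,S\cup i}(f)-\nu_{i,S}(f)\bigr).
\]
Using~\eqref{eq:two} once more, the left side of~\eqref{eq:main} is at most $2\sum_kL_k\,\osc(f)\le4n^2\epsilon\,\osc(f)$ in every admissible context. This settles case (ii).

In case (i), every distribution on $\Omega$ is a limit of regular ones. The attributions converge by Continuity, and $v^{\mathrm c}$ converges because $D(x)>0$. So~\eqref{eq:main} holds in every context.
\end{proof}

Take $\epsilon=0$. Under Symmetry, $\psi$ is the Shapley value. Together with Lemma~\ref{lem:exist}, this gives our main result and its companion.

\begin{corollary}[True to the Data]
\label{cor:ces}
CES is the unique attribution method that satisfies Efficiency, Linearity, Symmetry, Independent Dummy, Range, RI, Continuity and On-Support.
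\end{corollary}

\begin{corollary}[True to the Model]
\label{cor:rbs}
RBShap is the unique attribution method that satisfies Efficiency, Linearity, Symmetry, Range, RI and Dummy.
\end{corollary}

Without Symmetry, $\psi$ is a random order value, by Theorem~\ref{thm:removal}(c) and (d) and Weber's theorem. Hence:

\begin{corollary}
A method satisfies the axioms of Corollary~\ref{cor:ces} other than Symmetry if and only if it is an asymmetric Shapley value, for one distribution over orderings that depends on neither the context nor the model.
\end{corollary}

Taking $\epsilon>0$ shows that the characterization is stable.

\begin{corollary}
\label{cor:stable}
If Range is weakened to $\epsilon$-Range in Corollary~\ref{cor:ces}, then
\[
\sum_i\bigl|\attr_i(x,D,f)-\ces_i(x,D,f)\bigr|\le4n^2\epsilon\;\osc(f)
\]
for all domains, contexts and models.
\end{corollary}

Appendix~\ref{app:examples} shows that each axiom in Corollary~\ref{cor:ces} other than Continuity is needed. Continuity is used only to pass from regular distributions to the rest, and we do not know whether it can be omitted.

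\subsection{Continuous Features}
\label{sec:continuous}

Suppose that the method is also defined for Borel distributions $D$ on $\mathbb{R}^n$ and bounded continuous models. Let $\rho_k$ clip each feature to $[-k,k]$ and then round it down to a multiple of $2^{-k}$. For $X\sim D$, let $D_k$ be the law of $\rho_k(X)$, which is a distribution on a finite domain. Call the method \textbf{consistent under rounding} if $\attr_i(\rho_k(X),D_k,f)\to\attr_i(X,D,f)$ in probability, for all such $D$ and $f$.

\begin{corollary}
\label{cor:continuous}
CES and RBShap are consistent under rounding. If a method is consistent under rounding and satisfies the axioms of Corollary~\ref{cor:ces} on finite domains, then it equals CES at $D$-almost every explicand, for every Borel $D$ and every bounded continuous $f$. The same holds for RBShap with the axioms of Corollary~\ref{cor:rbs}. (Proof in Appendix~\ref{app:proofs}.)
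\end{corollary}

\subsection{CES versus RBShap}

\begin{remark}[The anomalies of CES are forced]
Sundararajan and Najmi~\cite{SN} show that CES can credit an unreferenced feature and can violate Demand Monotonicity. They also show that it treats all features alike when the explicand shares no value with any other record. By Corollary~\ref{cor:ces}, a method that meets the common axioms and On-Support has all of these properties, whether or not it was designed around a set function. Any repair has to give up an axiom. For instance, smoothing over nearby feature values, as considered in~\cite{SN}, uses distances between values and so gives up RI.
\end{remark}

\begin{remark}[Where the range is measured]
For a linear method, Range and On-Support together are equivalent to a single bound: $|\attr_i|$ is at most the spread of $f$ over the support of $D$. RBShap obeys this bound when the spread is taken over the whole domain. Among the methods that meet the common axioms, only CES obeys it when the spread is taken over the data.
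\end{remark}

\begin{remark}[The other Shapley values]
If $D$ puts mass $t\in(0,1)$ on $x$ and the rest on a baseline $x'$, then RBShap is $1-t$ times BShap. So Corollary~\ref{cor:rbs} also determines BShap. Shapley values that fill in features from the product of the marginals of $D$~\cite{Datta} are excluded by Efficiency, because they explain the gap to a different mean, as noted in~\cite{SN}.
\end{remark}

\section{Conclusions}

We derived conditional SHAP, including its set function, from axioms on the model and the data. Exchanging one axiom gives interventional SHAP. The theorems do not say which of the two axioms suits a given application. The common axioms alone admit other methods, such as mixtures of CES and RBShap, and classifying all of them remains open.

\appendix

\section{How Other Methods Fail One Axiom}
\label{app:examples}

Each method below satisfies all the axioms of Corollary~\ref{cor:ces} except the one named. Each differs from CES, so by the corollary it fails the named axiom. Where an example uses two features, the remaining features are constant.

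\begin{example}[Efficiency, Symmetry, Independent Dummy, On-Support]
Take, respectively, the zero method, the marginal contributions of $v^{\mathrm c}$ along a fixed ordering, the equal split $(f(x)-D(f))/n$, and RBShap.
\end{example}

\begin{example}[Range]
For any $D$, let $P_j$ be the conditional expectation given all features except $j$, acting on functions on the support of $D$. For $\epsilon>0$ put
\[
\attr_i(x,D,f)=\ces_i(x,D,f)+\frac\epsilon n\sum_j\bigl(P_iP_jf-P_jP_if\bigr)(x).
\]
The corrections sum to zero over $i$. If feature $i$ is independent of the rest, then $P_i$ commutes with every $P_j$, and its correction vanishes. RI holds because $\tilde P_j(f\circ h)=(P_jf)\circ h$ for a recoding, as in the proof of Lemma~\ref{lem:exist}. For Continuity, note that $(P_iP_jf)(x)$ is an average of bounded terms $(P_jf)(z)$ with continuous weights, and a term can be discontinuous only where its weight is zero. Linearity, Symmetry and On-Support are immediate.

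For a regular distribution of two dependent features, $P_1$ and $P_2$ do not commute, so the method differs from CES by an amount proportional to $\epsilon$. It satisfies $\epsilon$-Range. Hence, for fixed $n$, the linear dependence on $\epsilon$ in Corollary~\ref{cor:stable} is optimal.
\end{example}

\begin{example}[RI]
In the definition of CES, replace $R^{\mathrm c}_S$ by the distribution proportional to
\[
\ind{z_S=x_S}\;D(z)^2/D_{N\setminus S}(z_{N\setminus S}),
\]
where $D_{N\setminus S}$ is the marginal and $0/0=0$. This distribution is $D$ for $S=\emptyset$, and the point mass at $x$ for $S=N$. The weights are at most $D(z)$, so they are continuous in $D$ and vanish off its support. If feature $i$ is independent of the rest, then $S$ and $S\cup i$ give the same law to $z_{N\setminus i}$. The axioms other than RI follow as in Lemma~\ref{lem:exist}.

Take two uniform bits that agree with probability $2/3$, the explicand $(1,1)$, and the indicator of $(1,0)$ as the model. Then $v(\{1\})$ changes from $1/3$ to $1/5$, while $v(\emptyset)$, $v(\{2\})$ and $v(\{1,2\})$ are unchanged. So the method differs from CES.
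\end{example}

\begin{example}[Linearity]
Let $r=\max_Sv^{\mathrm c}(S)-\min_Sv^{\mathrm c}(S)$. If $r=0$, give every feature zero. Otherwise let $t_i=\ces_i/r\in[-1,1]$ and $w_i=|t_i|(1-|t_i|)$, and put
\[
\attr_i=r\Bigl(t_i+\frac1{2n}\sum_jw_iw_j(t_i-t_j)\Bigr).
\]
This is a continuous function of $v^{\mathrm c}$ that treats the features symmetrically. The corrections sum to zero, the $i$th correction vanishes when $t_i=0$, and $|\attr_i|\le r\le\osc(f)$. The method differs from CES when $(t_1,t_2)=(1/3,2/3)$, which occurs for an additive model of two independent features.
\end{example}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:exist}}
\begin{proof}
Let $v$ be $v^{\mathrm c}$ or $v^{\mathrm b}$. Each $v(S)$ is linear in $f$, lies between $\min f$ and $\max f$, and is continuous in $D$ where $D(x)>0$. Also $v(N)=f(x)$ and $v(\emptyset)=D(f)$. This gives Linearity, Range, Continuity and Efficiency. If $x$, $D$ and $f$ are symmetric in two features, then so is $v$, which gives Symmetry for the Shapley value.

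If $i$ is dummy in $f$, then $v^{\mathrm b}(S\cup i)=v^{\mathrm b}(S)$ for all $S$. If $i$ is also independent of the other features, the same holds for $v^{\mathrm c}$. The measure $R^{\mathrm c}_S$ is carried by the support of $D$, which gives On-Support.

For RI we show that $v$ is unchanged by a recoding. Let $\tilde X=e(X)$. The vector $\tilde X_S$ is a function of $(e,X_S)$, and it determines $X_S$. Since $e$ is independent of $X$, we have $E[f(X)\mid e,X_S]=E[f(X)\mid X_S]$. The tower property then gives $E[f(X)\mid\tilde X_S]=E[f(X)\mid X_S]$, which settles $v^{\mathrm c}$. For $v^{\mathrm b}$, let $\tilde Z\sim\tilde D$. Then $h(\tilde x_S;\tilde Z_{N\setminus S})=(h(\tilde x)_S;h(\tilde Z)_{N\setminus S})$, and $h(\tilde Z)\sim D$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:span}}
\begin{proof}
We work over $\mathbb{Q}$. Let $W_j$ be the space of $\Omega_j\times\Omega'_j$ matrices, and let $V_j\subseteq W_j$ consist of those whose row sums are all equal. Then $J\in W_1\otimes\dots\otimes W_n$, where $\otimes$ is now the tensor product. Applying $J$ to the indicator of a value of $y_{N\setminus j}$ shows that $\sum_{y_j}J(x,y)$ does not depend on $x_j$. In other words,
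\[
J\in W_1\otimes\dots\otimes W_{j-1}\otimes V_j\otimes W_{j+1}\otimes\dots\otimes W_n\qquad\text{for every }j.
\]
Extending a basis of each $V_j$ to a basis of $W_j$ shows that the intersection of these $n$ spaces is $V_1\otimes\dots\otimes V_n$.

Any matrix in $V_j$ becomes a positive multiple of a stochastic matrix when we add a large multiple of the all-ones matrix, and the all-ones matrix is itself such a multiple. A stochastic matrix is a mixture of matrices of maps $\Omega_j\to\Omega'_j$: draw the image of each point independently from its row. So $V_j$ is spanned by the matrices $[a_j]$ of such maps. Finally, $[a_1]\otimes\dots\otimes[a_n]=[a]$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:continuous}}
\begin{proof}
We have $\rho_k\circ\rho_{k+1}=\rho_k$, and $\rho_k(z)\to z$ for every $z$. So the $\sigma$-algebras generated by $\rho_k(X)_S$ increase, and together they generate that of $X_S$. By bounded convergence, $f(\rho_k(X))\to f(X)$ in $L^1$. With the martingale convergence theorem, this gives
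\[
E\bigl[f(\rho_k(X))\mid\rho_k(X)_S\bigr]\to E[f(X)\mid X_S]\quad\text{in }L^1.
\]
Bounded convergence also gives $E f(\rho_k(x_S;Z_{N\setminus S}))\to Ef(x_S;Z_{N\setminus S})$ for every $x$. The Shapley value is a finite linear combination of these quantities, so CES and RBShap are consistent under rounding.

A method as in the statement agrees with CES, respectively RBShap, on every $D_k$, by Corollaries~\ref{cor:ces} and~\ref{cor:rbs}. The claim follows because limits in probability are almost surely unique.
\end{proof}

\end{document}
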